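# Matrix Bounded Differences Can Fail for Nearly Independent Bits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The matrix bounded differences inequality bounds the expected deviation of a $d\times d$ matrix function of independent variables by $O(\sigma\sqrt{\log d})$, where $\sigma^2$ is the matrix variance parameter. We construct bits that lie within $\varepsilon$ of independent fair bits in subgaussian transport distance, for every normalized weighted Hamming metric, and a matrix function of them whose expected deviation is at least a constant times $\varepsilon\sigma\sqrt d$. This rate is optimal. The bits obey the bounded differences inequalities for real and Hilbert-valued functions with nearly the usual constants. The number of bits is enormous, and we show that for fixed $\varepsilon$ it must be $\exp(\Omega(\sqrt d/\log d))$.

## 1. Introduction

A bounded differences inequality says that a function of many random inputs is nearly constant when no single input has much effect. McDiarmid [McD89] gave the standard version for real functions, and Tropp [Tro12] extended it to matrices. Paulin, Mackey, and Tropp [PMT16] derived the following form from their matrix Efron–Stein inequalities. Suppose that changing the $j$th input of a $d\times d$ Hermitian function $H$ always produces an increment $\Delta$ with $\Delta^2\preccurlyeq A_j^2$. For independent inputs $Z=(Z_1,\dots,Z_n)$,

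$$
\mathbb E\,\lambda_{\max}\big(H(Z)-\mathbb EH(Z)\big)\le\sigma\sqrt{2\log d},
\qquad\text{where}\quad\sigma^2:=\Big\|\sum\nolimits_jA_j^2\Big\|.\tag{1.1}
$$

The bound does not involve $n$. Much of its strength lies in the parameter $\sigma^2$, which can be $d$ times smaller than $\sum_j\|A_j\|^2$.

The same authors proved a version of (1.1) under Dobrushin's condition of weak dependence [PMT13, Cor. 5.2], [PMT16, Cor. 13.2]. That condition was already known to yield scalar concentration [Kül03, Cha05]. Other scalar criteria have since been found to work for matrices, including the Poincaré inequality [ABY20, GKS21, HT21a] and Bakry–Émery curvature [HT21b]. For affine functions of bits, the scalar bounded differences inequality by itself implies (1.1) up to a constant.

It is therefore natural to ask whether Dobrushin's condition can be replaced by the scalar inequality. More cautiously, one could assume that functions with values in *every normed space* concentrate almost as well as they do for independent inputs.

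We show that even the cautious proposal fails. The main result, Theorem 3.3, gives nearly independent bits for which the left side of (1.1) is at least a constant times $\varepsilon\sigma\sqrt d$. Theorem 3.4 shows that the worst case over $\varepsilon$-nearly independent inputs, with $n$ unrestricted, has order exactly

$$
\sigma\big(\sqrt{\log d}+\varepsilon\sqrt d\big).
$$

Theorem 3.5 shows that examples of this strength need very many variables.

**Remark 1.1 (Related Work).** The closest negative result we know is due to Pellegrino and Teixeira [PT26]. They recover the $p$-summing norm of a linear operator by composing it with contractions on Hamming cubes. In particular, real Lipschitz functions on cubes do not control Hilbert-valued ones in the summing sense. The obstruction here is different, because Hilbert-valued functions of our bits concentrate at the usual scale. We know of no earlier example in which the Hilbert-valued inequality holds and (1.1) fails by a power of $d$.

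### 1.1. Technical Approach

We plant a random rank-one projector $uu^*$ in a long string of bits. The encoding offers two ways to transport the planted law back to the uniform law.

The first route deletes the projector using coordinates reserved for $u$. Their difference bounds are nearly rank one, so they contribute little to $\sigma^2$. For any weights on the coordinates, this route is cheap for at least half of the vectors $u$.

The second route replaces $u$ by another vector $v$, at a cost proportional to $|u-v|$. By concentration of measure, a random $u$ lies within $O(d^{-1/2})$ of the cheap half. The two routes together have a subgaussian cost.

To make both routes available, we encode $u$ as a uniform element of a coset in a finite abelian group. The idea of transporting one coset onto another by translation is borrowed from Khot and Naor [KN06].

## 2. Notation and Preliminaries

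The letter $C$ denotes positive absolute constants. We assume $d\ge2$ throughout.

### 2.1. Matrices

We write $\mathbb H^d$ for the Hermitian $d\times d$ matrices and $\preccurlyeq$ for the semidefinite order. The operator and Schatten norms are $\|\cdot\|$ and $\|\cdot\|_{S_p}$, while $|\cdot|$ is the Euclidean norm. For $v\in\mathbb C^d$, set $P_v:=vv^*$. Unit vectors satisfy

$$
\|P_u-P_v\|=(1-|u^*v|^2)^{1/2}\le|u-v|.
$$

For $\Delta\in\mathbb H^d$ and $A\succcurlyeq0$, the relation $\Delta^2\preccurlyeq A^2$ means that $|\Delta v|\le|Av|$ for all $v$. It is therefore preserved by convex combinations of the matrices $\Delta$. Since the square root is operator monotone, it also implies $\pm\Delta\preccurlyeq A$.

### 2.2. Subgaussian Variables

Define the norm

$$
\|\xi\|_{\psi_2}:=\inf\{\kappa>0:\mathbb E\,e^{\xi^2/\kappa^2}\le2\}.
$$

The constant $1$ has norm less than $1.21$. If $\|\xi\|_{\psi_2}\le\kappa$, then

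$$
\mathbb E\xi^2\le\kappa^2,\qquad\|\mathbb E\xi\|_{\psi_2}\le\kappa,\qquad\mathbb P\{|\xi|\ge t\kappa\}\le2e^{-t^2},
$$

$$
(\mathbb E\xi^{2p})^{1/(2p)}\le C\kappa\sqrt p,\qquad\mathbb E\,e^{\theta(\xi-\mathbb E\xi)}\le e^{C\theta^2\kappa^2}.
$$

There is an absolute constant $C_0$ such that independent variables satisfy

$$
\Big\|\sum\nolimits_i(\xi_i-\mathbb E\xi_i)\Big\|_{\psi_2}^2\le C_0\sum\nolimits_i\|\xi_i\|_{\psi_2}^2.\tag{2.1}
$$

See [Ver18, Secs. 2.5–2.6].

### 2.3. Weighted Hamming Distances

Let $\mathcal Z$ be a product of $n$ finite sets. For $c\in\mathbb R_+^n$, define

$$
\rho_c(z,z'):=\sum\nolimits_jc_j\mathbf 1\{z_j\ne z_j'\}.
$$

A function $h$ from $\mathcal Z$ to a normed space has *difference bounds* $c$ if $\|h(z)-h(z')\|\le\rho_c(z,z')$ for all $z,z'$.

The transport distance $\mathcal T_c(\nu,\nu')$ is the minimum of $\mathbb E\rho_c$ over couplings of $\nu$ and $\nu'$. It satisfies the triangle inequality.

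## 3. Matrix Functions of Nearly Independent Variables

### 3.1. Setup

Let $Z$ be a random element of $\mathcal Z$, and let $H:\mathcal Z\to\mathbb H^d$. We say that positive-semidefinite matrices $A_1,\dots,A_n$ are *matrix difference bounds* for $H$ if

$$
(H(z)-H(z'))^2\preccurlyeq A_j^2
$$

whenever $z,z'\in\mathcal Z$ differ only in coordinate $j$. Set

$$
X:=H(Z)-\mathbb EH(Z),\qquad\sigma^2:=\Big\|\sum\nolimits_jA_j^2\Big\|,\qquad\bar\sigma^2:=\sum\nolimits_j\|A_j\|^2.
$$

We assume $\sigma>0$. Taking a trace gives

$$
\bar\sigma^2\le\sum\nolimits_j\|A_j\|_{S_2}^2\le d\sigma^2.\tag{3.1}
$$

When the coordinates of $Z$ are independent, [PMT16, Cor. 6.1 and Thm. 4.2] give (1.1) together with

$$
\mathbb P\{\lambda_{\max}(X)\ge t\}\le d\,e^{-t^2/(2\sigma^2)},\qquad
\big(\mathbb E\|X\|_{S_{2p}}^{2p}\big)^{1/(2p)}\le\sigma\sqrt{2p-1}\;d^{1/(2p)}\tag{3.2}
$$

for $t\ge0$ and integers $p\ge1$.

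**Definition 3.1 (Near Independence).** Let $\widetilde Z$ be a random element of $\mathcal Z$ with independent coordinates. We call $Z$ *$\varepsilon$-nearly independent*, with reference $\widetilde Z$, if for every $c\in\mathbb R_+^n$ there is a coupling of $Z$ and $\widetilde Z$ with

$$
\|\rho_c(Z,\widetilde Z)\|_{\psi_2}\le\varepsilon|c|.\tag{3.3}
$$

The law of $\widetilde Z$ is fixed, but the coupling may depend on $c$.

### 3.2. What Near Independence Preserves

Concentration bounds that measure increments by a norm pass from $\widetilde Z$ to $Z$ with a small loss.

**Proposition 3.2 (Inherited Concentration).** *Let $Z$ be $\varepsilon$-nearly independent, and let $h$ have difference bounds $c$.*

*(a) For $h$ with values in any normed space,*

$$
\mathbb E\|h(Z)-\mathbb Eh(Z)\|\le\mathbb E\|h(\widetilde Z)-\mathbb Eh(\widetilde Z)\|+2\varepsilon|c|.
$$

*The same holds with $\psi_2$ norms in place of the two outer expectations.*

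*(b) For real $h$ and all $\theta\in\mathbb R$,*

$$
\mathbb E\,e^{\theta(h(Z)-\mathbb Eh(Z))}\le\exp\big((1+C\varepsilon)^2\theta^2|c|^2/8\big).
$$

*(c) For Hilbert-valued $h$,*

$$
\mathbb E\|h(Z)-\mathbb Eh(Z)\|^2\le(2^{-1/2}+\varepsilon)^2|c|^2.
$$

*(d) In the setting of Section 3.1, $\mathbb EX^2\preccurlyeq(2^{-1/2}+\varepsilon)^2\sum_jA_j^2$. Moreover, for $t\ge0$,*

$$
\mathbb P\big\{\lambda_{\max}(X)\ge(\sqrt2\,t+\varepsilon t+\varepsilon)\,\bar\sigma\big\}\le(d+2)e^{-t^2}.
$$

### 3.3. The Lower Bound

The tail bound in part (d) uses $\bar\sigma$. Our main result shows that $\sigma$ cannot take its place.

**Theorem 3.3 (Failure of Matrix Bounded Differences).** *For every $d\ge2$ and $\varepsilon>0$, there are an integer $n$, a random vector $Z\in\{0,1\}^n$, and a function $H:\{0,1\}^n\to\mathbb H^d$ with the following properties.*

1. *The vector $Z$ is $\varepsilon$-nearly independent, with independent fair bits as its reference.*
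2. *The function $H$ has matrix difference bounds with $\sum_jA_j^2=\sigma^2I$ for some $\sigma>0$.*
3. *For all $t>0$,*

$$
\mathbb E\,\lambda_{\max}(X)\ge\frac{\varepsilon\sigma\sqrt d}{520}
\qquad\text{and}\qquad
\mathbb P\Big\{\lambda_{\max}(X)\le\frac{\varepsilon\sigma\sqrt d}{520}-t\sigma\Big\}\le\frac1{2t^2}.
$$

Sections 5–7 contain the construction. It follows that all the conclusions of Proposition 3.2, taken together for a fixed $\varepsilon>0$, imply no bound $\mathbb E\lambda_{\max}(X)\le\sigma\cdot o(\sqrt d)$ that is uniform in $n$.

For comparison, suppose that a Dobrushin interdependence matrix of $Z$ has all row and column sums at most $\varepsilon<1$. Then [PMT16, Cor. 13.2] gives $\mathbb E\lambda_{\max}(X)\le\sigma\sqrt{(\log d)/(1-\varepsilon)}$. Both notions of weak dependence yield scalar concentration, but their consequences for matrices differ by a power of the dimension.

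### 3.4. Optimality

**Theorem 3.4 (The Worst Case).** *If $Z$ is $\varepsilon$-nearly independent, then*

$$
\mathbb E\,\lambda_{\max}(X)\le\sigma\big(\sqrt{2\log d}+2\varepsilon\sqrt d\big),\tag{3.4}
$$

*and, for each integer $p\ge1$,*

$$
\big(\mathbb E\|X\|_{S_{2p}}^{2p}\big)^{1/(2p)}\le C\sigma\sqrt p\,\big(d^{1/(2p)}+\varepsilon\sqrt d\big).\tag{3.5}
$$

*For every $d\ge2$ and $\varepsilon>0$, with $n$ unrestricted, (3.4) is attained up to an absolute constant, and (3.5) is attained up to a factor $C\sqrt p$.*

Thus the moment bound in (3.2) survives, up to a constant, for $p=1$. It fails by a power of $d$ for every $p\ge2$.

The last result concerns the number of variables.

**Theorem 3.5 (Many Variables Are Necessary).** *If $Z$ has $n$ coordinates and is $\varepsilon$-nearly independent, then*

$$
\mathbb E\,\lambda_{\max}(X)\le C(1+\varepsilon)\,\sigma\,d^{1/4}\sqrt{\log d\cdot\log(n+1)}.
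$$

*In particular, for $\varepsilon\le1$, every example with the properties in Theorem 3.3 satisfies*

$$
\log(n+1)\ge\frac{\varepsilon^2\sqrt d}{C\log d}.
$$

This is proved in Section 8. The value of $n$ in our construction is far larger than this bound, and we have not tried to minimize it.

## 4. Transferring Concentration through a Coupling

### 4.1. Proof of Proposition 3.2

Choose the coupling (3.3), and put $D:=\rho_c(Z,\widetilde Z)$. Then $\|h(Z)-h(\widetilde Z)\|\le D$, so

$$
\big\|(h(Z)-\mathbb Eh(Z))-(h(\widetilde Z)-\mathbb Eh(\widetilde Z))\big\|\le D+\mathbb ED.\tag{4.1}
$$

This proves (a).

For (b), write $h(Z)-\mathbb Eh(Z)=\xi_1+\xi_2$ with $\xi_1:=h(\widetilde Z)-\mathbb Eh(\widetilde Z)$. McDiarmid's inequality and Section 2.2 give $\mathbb Ee^{\theta\xi_i}\le e^{\theta^2s_i^2/2}$, where $s_1=|c|/2$ and $s_2=C\varepsilon|c|$. Hölder's inequality with exponents $(s_1+s_2)/s_i$ yields

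$$
\mathbb Ee^{\theta(\xi_1+\xi_2)}\le e^{\theta^2(s_1+s_2)^2/2}.
$$

For (c), sum the scalar Efron–Stein inequality over an orthonormal basis to get $\mathbb E\|h(\widetilde Z)-\mathbb Eh(\widetilde Z)\|^2\le|c|^2/2$. Hence $h(Z)-\mathbb Eh(\widetilde Z)$ has $L^2$ norm at most $(2^{-1/2}+\varepsilon)|c|$. Centering at $\mathbb Eh(Z)$ can only decrease this norm.

For the first claim in (d), apply (c) to $h=Hv$ with $c_j=|A_jv|$, for each $v\in\mathbb C^d$. For the second, use (4.1) with $h=H$ and $c_j=\|A_j\|$. Combine the tail bound in (3.2) with the estimates

$$
\sigma\le\bar\sigma,\qquad\mathbb ED\le\varepsilon\bar\sigma,\qquad\mathbb P\{D\ge\varepsilon t\bar\sigma\}\le2e^{-t^2}.\qquad\square
$$

### 4.2. Proof of Theorem 3.4

The numbers $c_j=\|A_j\|_{S_2}$ are difference bounds for $H$ in the operator norm and in each norm $S_{2p}$. By (3.1), $|c|\le\sigma\sqrt d$. The upper bounds now follow from (4.1), (1.1), and (3.2).

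Theorem 3.3 supplies the term $\varepsilon\sqrt d$ in both lower bounds. The other terms already occur for independent fair bits. The function $H(z)=z_1I$ has $\|X\|_{S_{2p}}=\sigma d^{1/(2p)}/2$.

Finally, let $H$ be diagonal, with each entry the sum of its own $k$ fair bits. Then $\sigma^2=k$. As $k\to\infty$, the ratio $\mathbb E\lambda_{\max}(X)/\sigma$ tends to half the expected maximum of $d$ independent standard normal variables, which has order $\sqrt{\log d}$. $\square$

## 5. A Random Rank-One Projector

We begin the proof of Theorem 3.3 by choosing the projector that will be planted. Put $m:=7d$, and define

$$
U:=\big\{d^{-1/2}(\zeta_1,\dots,\zeta_d):\zeta_a\in\mathbb C,\ \zeta_a^m=1\big\}.
$$

This set consists of $K:=m^d$ unit vectors, and

$$
\frac1K\sum_{u\in U}P_u=\frac Id.\tag{5.1}
$$

Distinct $u,v\in U$ satisfy $|u-v|\ge4/(m\sqrt d)\ge1/K$.

**Lemma 5.1 (Distance to a Large Set).** *Let $u$ be uniform on $U$. If $G\subset U$ has at least $K/2$ elements, then*

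$$
\|\operatorname{dist}(u,G)\|_{\psi_2}\le7/\sqrt d.
$$

*Proof.* Let $\Phi$ be the standard normal distribution function. Define $u:\mathbb R^d\to U$ by

$$
u(g)_a:=d^{-1/2}\exp\big(2\pi i\lfloor m\Phi(g_a)\rfloor/m\big).
$$

For a standard normal vector $g$, the image $u(g)$ is uniform on $U$. Since $\Phi$ is $(2\pi)^{-1/2}$-Lipschitz,

$$
\sqrt d\,|u(g)-u(g')|\le\sqrt{2\pi}\,|g-g'|+2\pi\sqrt d/m\le\sqrt{2\pi}\,|g-g'|+1.
$$

Let $D$ be the distance from $g$ to $u^{-1}(G)$, a set of Gaussian measure at least $1/2$. Gaussian isoperimetry gives $\mathbb P\{D>t\}\le e^{-t^2/2}$. Integrating this tail yields $\mathbb Ee^{D^2/4}\le2$. Hence $\sqrt d\operatorname{dist}(u,G)$ has $\psi_2$ norm at most $2\sqrt{2\pi}+1.21<7$. $\square$

## 6. Encoding the Projector in a Block of Bits

The next result is the core of the construction.

**Proposition 6.1 (The Block).** *There are an integer $N$, a number $s>0$, a function $\Psi:\{0,1\}^N\to\mathbb H^d$, and probability measures $\nu_v$ on $\{0,1\}^N$, indexed by $v\in U\cup\{0\}$, with the following properties.*

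*(a) The function $\Psi$ has matrix difference bounds with $\sum_jA_j^2=s^2I$.*

*(b) We have $\Psi=P_v$ on the support of $\nu_v$.*

*(c) For each $c\in\mathbb R_+^N$ and all $u,v\in U$,*

$$
\mathcal T_c(\nu_u,\nu_v)\le\frac{15|c|}s\,|u-v|.
$$

*(d) For each $c\in\mathbb R_+^N$,*

$$
\Big(\frac1K\sum_{u\in U}\mathcal T_c(\nu_0,\nu_u)^2\Big)^{1/2}\le\frac{12|c|}{s\sqrt d}.
$$

We prove it in Sections 6.1–6.5.

### 6.1. A Periodic Function That Is Nearly Linear

Let $(\delta_u)_{u\in U}$ be the standard basis of $\mathbb R^U$, and set $\delta_0:=0$. The linear map

$$
\Lambda(y):=\sum_{u\in U}y_uP_u
$$

satisfies $\|\Lambda(y)\|\le\|y\|_1$. We need a periodic function whose increments nearly retain the low rank of the increments of $\Lambda$.

**Lemma 6.2 (Periodization).** *There are a positive integer $T$ and a $T\mathbb Z^U$-periodic function $F:\mathbb R^U\to\mathbb H^d$ such that $\|F\|\le T$ everywhere, $F(\delta_v)=P_v$ for $v\in U\cup\{0\}$, and*

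$$
(F(y')-F(y))^2\preccurlyeq2\Lambda(y'-y)^2+2K^{-2}I
\qquad\text{whenever }\|y'-y\|_1\le2.\tag{6.1}
$$

The proof uses a standard logarithmic cutoff and is given in Appendix A.

### 6.2. A Graph and Its Cosets

Let $\mathcal E$ be the set of ordered pairs of distinct points of $U\cup\{0\}$. The $2K$ pairs containing $0$ are *spokes*. The other $R:=K(K-1)$ pairs are *chords*. For $e=(v,v')$, define

$$
\ell_e:=\begin{cases}\lceil\sqrt{K/d}\,\rceil&\text{for a spoke},\\ \lceil K|v-v'|\rceil&\text{for a chord},\end{cases}
\qquad b_e:=\frac{\delta_{v'}-\delta_v}{\ell_e}.
$$

Each number being rounded is at least one, so rounding at most doubles it. Define $A_e\succcurlyeq0$ by

$$
A_e^2:=\begin{cases}(2d/K)P_u+2K^{-2}I&\text{for a spoke containing }u\in U,\\ 4K^{-2}I&\text{for a chord}.\end{cases}
$$

For a spoke containing $u$, we have $\Lambda(b_e)^2\preccurlyeq(d/K)P_u$. For a chord, $\|\Lambda(b_e)\|\le1/K$. Since $\|b_e\|_1\le2$, inequality (6.1) gives

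$$
(F(y+b_e)-F(y))^2\preccurlyeq A_e^2\qquad\text{for all }y.\tag{6.2}
$$

By (5.1),

$$
\sum_{e\in\mathcal E}A_e^2=(4+4/K)I+(4-4/K)I=8I.\tag{6.3}
$$

Put $L:=T\prod_e\ell_e$. Then $Lb_e\in T\mathbb Z^U$, so we may define a homomorphism

$$
\Theta:(\mathbb Z/L\mathbb Z)^{\mathcal E}\to\mathbb R^U/T\mathbb Z^U,\qquad\Theta(t):=\sum\nolimits_et_eb_e.
$$

Let $\mathcal F_v:=\Theta^{-1}(\delta_v)$. These sets have two properties.

- **Translation.** For $e=(v,v')$, adding $\ell_e$ to $t_e$ maps $\mathcal F_v$ bijectively onto $\mathcal F_{v'}$. Since $\mathcal F_0$ is the kernel, every $\mathcal F_v$ is nonempty.
- **Uniform marginals.** If $t$ is uniform on $\mathcal F_v$, each $t_e$ is uniform on $\mathbb Z/L\mathbb Z$. Indeed, the reversed pair $\bar e$ has $b_{\bar e}=-b_e$, so adding one to both $t_e$ and $t_{\bar e}$ preserves $\mathcal F_v$.

### 6.3. Unary Registers

Give each $e\in\mathcal E$ a register of $L$ bits. For $x\in\{0,1\}^{\mathcal E\times[L]}$, set

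$$
\varphi(x):=F\Big(\sum\nolimits_{e,l}x_{e,l}\,b_e\Big).
$$

By (6.2), $A_e$ is a matrix difference bound for each bit of register $e$.

Represent each $t_e$ in $\{0,\dots,L-1\}$, and encode $t$ by $x(t)_{e,l}:=\mathbf 1\{l\le t_e\}$. Periodicity gives

$$
\varphi(x(t))=P_v\qquad\text{for }t\in\mathcal F_v.\tag{6.4}
$$

Adding one to $t_e$ modulo $L$ can change bit $(e,l)$ only when $t_e\in\{l-1,L-1\}$. When $t_e$ is uniform, a union bound over $\ell_e$ unit steps shows that

$$
\mathbb P\{\text{adding }\ell_e\text{ to }t_e\text{ changes bit }(e,l)\}\le2\ell_e/L.\tag{6.5}
$$

### 6.4. Hiding the Chords

A weight vector could single out the register of one chord. We prevent this by storing the chord registers in a random order, which is recorded in extra *address bits*.

Let $\Gamma$ be a cyclic group of $R$ permutations of $\mathcal E$ that fixes every spoke and acts transitively on the chords. For $\tau\in\Gamma$, write $\tau x$ for the string obtained by moving each register $e$ to position $\tau(e)$. Note that $A_{\tau(e)}=A_e$.

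The address $a$ consists of one group of $B:=4RT^2$ bits for each $\tau\in\Gamma$. Let $\alpha_\tau$ be the fraction of ones in group $\tau$. Define

$$
\omega_\tau(a):=\alpha_\tau\prod_{\tau'\ne\tau}(1-\alpha_{\tau'}),\qquad
\Psi(x,a):=\sum_{\tau\in\Gamma}\omega_\tau(a)\,\varphi(\tau^{-1}x).
$$

Let $N$ be the total number of bits in $(x,a)$. For every $\alpha\in[0,1]^\Gamma$, the numbers $\omega_\tau$ are nonnegative and sum to at most one, because they are the probabilities of disjoint events for independent coins.

Flipping a bit in register $e$ changes $\Psi$ by a convex combination of zero and increments $\Delta$ with $\Delta^2\preccurlyeq A_e^2$. So $A_e$ remains a matrix difference bound.

As a function of one $\alpha_\tau\in[0,1]$, the matrix $\Psi$ is affine and has norm at most $T$. So $(2T/B)I$ is a matrix difference bound for each address bit. By (6.3), the squares of all the bounds sum to

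$$
8L\,I+RB(2T/B)^2I=(8L+1)I.
$$

This proves part (a) with $s:=\sqrt{8L+1}\le3\sqrt L$.

Let $a^\tau$ be the address with ones throughout group $\tau$ and zeros elsewhere. Define $\nu_v$ as the law of $(\tau x(t),a^\tau)$, where $t\in\mathcal F_v$ and $\tau\in\Gamma$ are independent and uniform. Since $\Psi(\tau x,a^\tau)=\varphi(x)$, part (b) follows from (6.4).

### 6.5. Bounding the Transport Costs

Fix $c\in\mathbb R_+^N$. Let $w_e$ be the Euclidean norm of the weights on register $e$, so that $\sum_ew_e^2\le|c|^2$.

For $e=(v,v')$, couple $\nu_v$ and $\nu_{v'}$ by keeping $\tau$ and adding $\ell_e$ to $t_e$. Only register $\tau(e)$ changes. By (6.5) and Cauchy–Schwarz,

$$
\mathcal T_c(\nu_v,\nu_{v'})\le\frac{2\ell_e}L\,\mathbb E_\tau\sum_lc_{\tau(e),l}
\le\frac{2\ell_e}{\sqrt L}\,\mathbb E_\tau w_{\tau(e)}
\le\frac{6\ell_e}s\,\mathbb E_\tau w_{\tau(e)}.
$$

For a chord, $\tau(e)$ is uniform among the $R$ chords, so $\mathbb E_\tau w_{\tau(e)}\le|c|/\sqrt R$. We also have $\ell_e\le2K|v-v'|$ and $K/\sqrt R\le5/4$. This proves part (c).

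For the spoke $e=(0,u)$, we have $\tau(e)=e$ and $\ell_e\le2\sqrt{K/d}$. Therefore

$$
\mathcal T_c(\nu_0,\nu_u)\le\frac{12\sqrt K}{s\sqrt d}\,w_{(0,u)}.
$$

Square and average over $u$ to obtain part (d). $\square$

### 6.6. Combining the Two Routes

**Corollary 6.3 (Subgaussian Transport Cost).** *For $u$ uniform on $U$ and every $c\in\mathbb R_+^N$,*

$$
\|\mathcal T_c(\nu_0,\nu_u)\|_{\psi_2}\le\frac{130|c|}{s\sqrt d}.
$$

*Proof.* By Proposition 6.1(d) and Markov's inequality, the set

$$
G:=\big\{v\in U:\mathcal T_c(\nu_0,\nu_v)\le17|c|/(s\sqrt d)\big\}
$$

contains at least half of $U$. Pass from $0$ to the point of $G$ nearest to $u$, and then to $u$. Proposition 6.1(c) gives

$$
\mathcal T_c(\nu_0,\nu_u)\le\frac{|c|}{s\sqrt d}\big(17+15\sqrt d\operatorname{dist}(u,G)\big).
$$

By Lemma 5.1, the quantity in parentheses has $\psi_2$ norm at most $17\cdot1.21+15\cdot7<130$. $\square$

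## 7. Proof of Theorem 3.3

We now take many blocks of fair bits and perturb each very slightly, using the same vector $u$ in all of them.

### 7.1. The Random Vector and the Function

For an integer $M$, set

$$
\eta:=\frac{\varepsilon s\sqrt d}{260\sqrt M}.
$$

Choose $M$ so large that

$$
\eta<2^{-N}\qquad\text{and}\qquad\frac{C_0N}{\log(1/\eta)}\le\frac{\varepsilon^2}4.\tag{7.1}
$$

Let $\gamma$ be the uniform measure on $\{0,1\}^N$. By (7.1), the measure $\gamma-\eta\nu_0$ is nonnegative, and

$$
\mu_u:=\gamma+\eta(\nu_u-\nu_0)
$$

is a probability measure with $\mu_u\le2\gamma$.

Draw $u$ uniformly from $U$. Given $u$, draw $Y^1,\dots,Y^M$ independently from $\mu_u$. Put $n:=MN$, and define

$$
Z:=(Y^1,\dots,Y^M),\qquad H(y^1,\dots,y^M):=\sum_{i=1}^M\Psi(y^i).
$$

Proposition 6.1(a) gives property 2 with $\sigma=s\sqrt M$.

### 7.2. Near Independence

Fix weights $c=(c^1,\dots,c^M)$ with $c^i\in\mathbb R_+^N$. Given $u$, construct independent pairs $(Y^i,\widetilde Y^i)$ as follows.

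- With probability $\eta$, draw the pair from a coupling of $\nu_u$ and $\nu_0$ that is optimal for $\mathcal T_{c^i}$.
- Otherwise, draw one point from $(\gamma-\eta\nu_0)/(1-\eta)$ and use it for both entries.

The two marginals are $\mu_u$ and $\gamma$. Hence $Z$ has the required law, and $\widetilde Z:=(\widetilde Y^1,\dots,\widetilde Y^M)$ consists of independent fair bits.

Write $\xi_i:=\rho_{c^i}(Y^i,\widetilde Y^i)$, so that $\rho_c(Z,\widetilde Z)=\sum_i\xi_i$. The conditional mean of $\xi_i$ is $\eta\,\mathcal T_{c^i}(\nu_0,\nu_u)$. Corollary 6.3 and the triangle inequality give

$$
\Big\|\sum\nolimits_i\mathbb E[\xi_i\mid u]\Big\|_{\psi_2}
\le\frac{130\eta}{s\sqrt d}\sum\nolimits_i|c^i|
\le\frac{130\eta\sqrt M}{s\sqrt d}\,|c|=\frac\varepsilon2|c|.\tag{7.2}
$$

Given $u$, the variable $\xi_i$ is bounded by $\sqrt N|c^i|$ and is nonzero with probability at most $\eta$. Its squared conditional $\psi_2$ norm is therefore at most $N|c^i|^2/\log(1/\eta)$. By (2.1) and (7.1),

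$$
\Big\|\sum\nolimits_i\big(\xi_i-\mathbb E[\xi_i\mid u]\big)\Big\|_{\psi_2}\le\frac\varepsilon2|c|.\tag{7.3}
$$

This holds conditionally on every $u$, and so it holds unconditionally. Adding (7.2) and (7.3) proves property 1.

### 7.3. The Large Eigenvalue

Proposition 6.1(b) and (5.1) give

$$
\mathbb E[X\mid u]=M\eta\,(P_u-I/d).
$$

Consequently,

$$
\mathbb E[u^*Xu\mid u]=\frac{\varepsilon\sigma\sqrt d}{260}\Big(1-\frac1d\Big)\ge\frac{\varepsilon\sigma\sqrt d}{520}.
$$

Since $\lambda_{\max}(X)\ge u^*Xu$, the expectation bound follows.

The real function $u^*\Psi u$ has difference bounds $|A_ju|$, whose squares sum to $s^2$. The Efron–Stein inequality for fair bits bounds its variance under $\gamma$ by $s^2/4$. Since $\mu_u\le2\gamma$, its variance under $\mu_u$ is at most $s^2/2$. Thus $\operatorname{Var}(u^*Xu\mid u)\le\sigma^2/2$, and Chebyshev's inequality completes property 3. $\square$

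## 8. The Number of Variables

To prove Theorem 3.5, we cover the unit sphere by a small number of sets, on each of which the quadratic forms $v^*Hv$ share difference bounds.

### 8.1. A Small Family of Weights

The following lemma is an instance of the matrix multiplicative weights argument; see [TRW05].

**Lemma 8.1 (Dominating Weights).** *There is a family $\mathcal C\subset\mathbb R_+^n$ with at most $(n+1)^{\sqrt d\log d}$ members, each of norm at most $3\sigma$, with the following property. For every unit vector $v$, some $c\in\mathcal C$ satisfies $v^*A_jv\le c_j$ for all $j$.*

*Proof.* Put $B_j:=A_j/\|A_j\|$, with $B_j:=0$ if $A_j=0$. For $Q\in\mathbb H^d$, let $G_Q:=e^Q/\operatorname{tr}e^Q$.

Fix $v$, and start with $Q=0$. As long as some index satisfies

$$
v^*B_jv>2\operatorname{tr}(G_QB_j)+d^{-1/2},
$$

add $B_j$ to $Q$. The Golden–Thompson inequality and the bound $e^{B_j}\preccurlyeq I+2B_j$ give

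$$
\log\operatorname{tr}e^{Q+B_j}\le\log\operatorname{tr}e^Q+2\operatorname{tr}(G_QB_j).
$$

Each step therefore decreases $\log\operatorname{tr}e^Q-v^*Qv$ by at least $d^{-1/2}$. This quantity starts at $\log d$ and is never negative. So the process stops within $\sqrt d\log d$ steps, and then

$$
v^*A_jv\le c_j(Q):=2\operatorname{tr}(G_QA_j)+d^{-1/2}\|A_j\|\qquad\text{for all }j.
$$

Let $\mathcal C$ consist of the vectors $c(Q)$ for all sums $Q$ of at most $\sqrt d\log d$ of the matrices $B_j$, with repetitions allowed. The cardinality bound is immediate. Finally,

$$
\sum\nolimits_j(\operatorname{tr}G_QA_j)^2\le\sum\nolimits_j\operatorname{tr}(G_QA_j^2)\le\sigma^2,
$$

so (3.1) gives $|c(Q)|\le3\sigma$. $\square$

### 8.2. Proof of Theorem 3.5

For $c\in\mathcal C$, define

$$
f_c(z):=\max\big\{v^*(H(z)-\mathbb EH(Z))v:\ |v|=1,\ v^*A_jv\le c_j\text{ for all }j\big\}.
$$

Discard any $c$ for which the constraint set is empty. Then $\lambda_{\max}(X)=\max_cf_c(Z)$. By Section 2.1, $f_c$ has difference bounds $c$.

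Applying (3.3) to each quadratic form $v^*Hv$ gives $\|\mathbb EH(Z)-\mathbb EH(\widetilde Z)\|\le\varepsilon\sigma$. Together with (1.1), this yields

$$
\mathbb Ef_c(Z)\le\mathbb Ef_c(\widetilde Z)+3\varepsilon\sigma\le\sigma\sqrt{2\log d}+4\varepsilon\sigma.
$$

Proposition 3.2(b) and the usual bound for a maximum of subgaussian variables give

$$
\mathbb E\max_c\big(f_c(Z)-\mathbb Ef_c(Z)\big)\le C(1+\varepsilon)\,\sigma\sqrt{\log\#\mathcal C}.
$$

Add the last two bounds and insert the cardinality from Lemma 8.1. $\square$

## 9. Complements

### 9.1. Three Features That the Example Needs

The function in Theorem 3.3 has noncommuting values and is nonlinear, and the coupling depends on the weights. Each of these features is necessary.

**Proposition 9.1 (Stable Cases).** *Let $Z$ be $\varepsilon$-nearly independent. Then*

$$
\mathbb E\,\lambda_{\max}(X)\le C(1+\varepsilon)\,\sigma\sqrt{\log d}
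$$

*under any one of the following conditions.*

*(a) The values of $H$ commute.*

*(b) The domain is $\{0,1\}^n$, and $H$ is affine.*

*(c) A single coupling satisfies (3.3) for all $c$.*

*Proof.* In case (a), diagonalize the values simultaneously, apply Proposition 3.2(b) to each diagonal entry, and take the maximum.

For the other cases, consider a random vector $\xi\in\mathbb R^n$ with $\|\langle a,\xi\rangle\|_{\psi_2}\le\kappa|a|$ for all $a$. For Hermitian $B_j$ and independent standard normal $g_j$,

$$
\mathbb E\Big\|\sum\nolimits_j\xi_jB_j\Big\|
\le C\kappa\,\mathbb E\Big\|\sum\nolimits_jg_jB_j\Big\|
\le C\kappa\sqrt{\log d}\,\Big\|\sum\nolimits_jB_j^2\Big\|^{1/2}.\tag{9.1}
$$

The first step is Talagrand's comparison theorem [Ver18, Sec. 8.6], applied after multiplying $\xi$ by an independent sign. The second is the bound for matrix Gaussian series [Tro12, Sec. 4].

In case (b), $X=\sum_j(Z_j-\mathbb EZ_j)B_j$ with $B_j^2\preccurlyeq A_j^2$. By Proposition 3.2(b), inequality (9.1) applies with $\kappa=C(1+\varepsilon)$.

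In case (c), put $\xi_j:=\mathbf 1\{Z_j\ne\widetilde Z_j\}$. Changing the coordinates one at a time gives

$$
\pm\big(H(Z)-H(\widetilde Z)\big)\preccurlyeq\sum\nolimits_j\xi_jA_j.
$$

Apply (9.1) with $\kappa=\varepsilon$ to get $\mathbb E\|H(Z)-H(\widetilde Z)\|\le C\varepsilon\sigma\sqrt{\log d}$. Then use (1.1) for $\widetilde Z$. $\square$

By part (c), the order of the quantifiers in Definition 3.1 decides whether the dimensional factor is $\sqrt{\log d}$ or $\sqrt d$.

### 9.2. An Open Question

Fix $\varepsilon$, and suppose that $n$ is polynomial in $d$. Theorem 3.5 bounds $\mathbb E\lambda_{\max}(X)/\sigma$ by $O(d^{1/4}\log d)$. We do not know whether a positive power of $d$ can occur in this range.

## Appendix A. The Periodization Lemma

*Proof of Lemma 6.2.* Define

$$
\chi(r):=\begin{cases}1,&0\le r\le1,\\ \max\{0,\,1-(\log r)/(2K)\},&r\ge1,\end{cases}
\qquad F_0(y):=\chi(\|y\|_1)\,\Lambda(y).
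$$

Then $F_0(\delta_v)=P_v$. The function $F_0$ vanishes when $\|y\|_1\ge e^{2K}$, and $\|F_0\|\le e^{2K}$ everywhere.

Suppose that $\|y'-y\|_1\le2$. By symmetry, assume $r:=\|y\|_1\le r':=\|y'\|_1$. Write

$$
F_0(y')-F_0(y)=\chi(r')\,\Lambda(y'-y)+(\chi(r')-\chi(r))\,\Lambda(y).
$$

The last term vanishes if $r=0$. Otherwise its norm is at most

$$
\frac{r\log(r'/r)}{2K}\le\frac{r'-r}{2K}\le\frac1K.
$$

Hermitian matrices satisfy $(A+B)^2\preccurlyeq2A^2+2B^2$, so (6.1) holds for $F_0$.

Choose an integer $T>2e^{2K}+4$, and set

$$
F(y):=\sum_{k\in\mathbb Z^U}F_0(y+Tk).
$$

If $\|y'-y\|_1\le2$, any $k$ that contributes at $y$ or at $y'$ satisfies $\|y+Tk\|_1\le e^{2K}+2<T/2$. There is at most one such $k$. Hence $F$ inherits (6.1) and the norm bound from $F_0$. At $y=\delta_v$, only $k=0$ can contribute, so $F(\delta_v)=P_v$. $\square$
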